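# On the Price of an Adaptive Adversary in the Bandit Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online linear optimization with full information, an adversary gains nothing by watching the algorithm. In the bandit setting, too, the worst-case regret rates against oblivious and adaptive adversaries agree up to logarithmic factors. We show that on an individual decision set they can be polynomially far apart.

The example is a union of Euclidean balls in $\mathbb R^n$, with all linear costs bounded by one allowed. For every horizon $T$ beyond order $n^{5/3}$, an adaptive adversary forces expected regret $\Omega(n^{5/6}\sqrt T)$. Against an oblivious adversary, following a few perturbed leaders gives $\tilde O(n^{2/3}\sqrt T)$, where factors polylogarithmic in $nT$ are hidden. We make no claim of computational efficiency.

We also determine the largest possible gap in the number of rounds needed to bring the average regret below a fixed small constant. Among compact decision sets that lie in a hyperplane missing the origin, it is $\tilde\Theta(\sqrt n)$.

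## 1 Introduction

An online algorithm is usually analyzed against one of two opponents. An *oblivious* adversary commits to all costs before the first round. An *adaptive* adversary may base each cost on the earlier decisions of the algorithm. If every cost vector is revealed after its round, the two are equally strong [3]. We ask whether this remains true in the *bandit setting*, where the algorithm learns only the cost of its own decision.

We work in the linear model of Kalai and Vempala [2]. The decision set $S_D\subset\mathbb R^n$ is compact and spans $\mathbb R^n$. The cost set is

$$S_C=\{c:\ |c\cdot x|\le 1\text{ for all }x\in S_D\}.$$

In round $t$ the adversary picks $c_t\in S_C$ while the algorithm picks $x_t\in S_D$. The algorithm then pays and observes $c_t\cdot x_t$. Both players may randomize. We write $c_{1:t}=c_1+\dots+c_t$ and let $M(c)$ be a minimizer of $c\cdot x$ over $S_D$. The *regret* is

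$$\sum_{t=1}^T c_t\cdot x_t-c_{1:T}\cdot M(c_{1:T}).$$

Let $R^{\rm obl}_T$ and $R^{\rm ad}_T$ be the minimax expected regrets against the two adversaries.

The early bounds depended on the adversary. Awerbuch and Kleinberg [4] obtained $T^{2/3}$ against an oblivious one, and McMahan and Blum [5] roughly $T^{3/4}$ against an adaptive one. Kujala and Elomaa [1] analyzed the bandit version of *Follow the Perturbed Leader* (FPL) against an oblivious adversary. They asked whether such results carry over to an adaptive adversary, and which regrets the linear structure of a problem permits.

Later work repeatedly closed the gap. Dani and Hayes [6] reached $T^{2/3}$ against adaptive adversaries. For $m$ decisions, the oblivious bound $O(\sqrt{nT\ln m})$ of Bubeck et al. [7] has an adaptive counterpart [8, 9]. The two rates agree up to logarithms for independent experts [10] and for the centered Euclidean ball [7, 11]. A recent high-probability lower bound against adaptive adversaries gains a factor $\sqrt{\ln m}$ [12]. We know of no earlier decision set on which the two minimax regrets differ by a power of the dimension.

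We exhibit one. In the set $S_{k,d}$ a decision consists of a *block* $j\in\{1,\dots,k\}$ and a vector $u\in\mathbb R^d$ with $\|u\|\le1$. All norms are Euclidean. The decision vector $x(j,u)$ has $(1,u)$ in its $j$th group of coordinates and zeros elsewhere, so $n=k(d+1)$. Its cost is

$$c_t\cdot x(j,u)=b_{t,j}+g_{t,j}\cdot u,\qquad |b_{t,j}|+\|g_{t,j}\|\le1 .$$

Table 1 lists the bounds. Throughout, $\tilde O$ hides factors polylogarithmic in $nT$.

**Table 1.** Earlier regret bounds and those proved here.

| Paper | Adversary | Decision set | Regret bound |
|---|---|---|---|
| Kujala and Elomaa [1] | Oblivious | Finite | $O(T^{2/3})$ ᵃ |
| Dani and Hayes [6] | Adaptive | General | $O(T^{2/3})$ ᵃ |
| Bubeck et al. [7] | Oblivious | $S_{k,d}$, through a net | $\tilde O(d\sqrt{kT})$ |
| Zimmert and Lattimore [9] | Adaptive | $S_{k,d}$, through a net | $\tilde O(d\sqrt{kT})$ |
| This paper | Adaptive | $S_{k,d}$ | $\Omega(\min\{T,d\sqrt{kT}\})$ |
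| This paper | Oblivious | $S_{k,d}$ | $\tilde O(d\sqrt T+\min\{n^{1/3}T^{2/3},d^{3/4}\sqrt{kT}\})$ |

ᵃ Only the dependence on $T$ is shown.

The best cumulative cost in a block depends on its cumulative vector $g$ only through the length of that vector. A length is cheaper to estimate than a direction, provided that the vector does not depend on the measurements. An adaptive adversary can destroy this independence.

The closest precedent is due to Maiti, Xu, and Jamieson [13]. They use norm estimation to separate adaptive from non-adaptive *sampling* in stochastic best-arm identification. Our decision set and our use of norm estimates follow their idea. Here, however, the costs change arbitrarily, every measurement is paid for, and it is the adversary whose adaptivity matters. Estimating an optimal value without finding an optimal decision also appears in [14]. The fragility of linear sketches under adaptive inputs was shown by Hardt and Woodruff [15].

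Section 2 proves the adaptive lower bound and Section 3 the oblivious upper bound. Section 4 turns to general decision sets. It shows that $S_{k,d}$ is extremal when the gap is measured by the time needed to learn.

## 2 A Lower Bound against an Adaptive Adversary

The adversary hides a good direction in one block. It uses the decisions of the algorithm to track what has been revealed about this direction, and it arranges each new cost vector to look like fresh noise.

**Theorem 1.** *On $S_{k,d}$ we have $R^{\rm ad}_T=\Omega(\min\{T,d\sqrt{kT}\})$ for all $k,d,T\ge1$. The bound holds even for the expected regret to a decision fixed before the first round.*

*Proof.* Fix $0<r\le1/2$. The costs will be $b_{t,j}=\xi_t$ and $g_{t,j}=r h_{t,j}/\sqrt d$, with $h_{t,j}\in\{-1,1\}^d$. The $\xi_t$ are independent with density $f(y)=2\cos^2(\pi y)$ on $[-1/2,1/2]$. These costs belong to $S_C$.

We first bound the information in one observation. Let $h$ be a uniform sign vector, let $\|u\|\le 1$, and put $Z=r\,h\cdot u/\sqrt d$ and $\delta=r^2/d$. Then $|Z|\le1/2$, $\mathbb E Z^2\le\delta$, and $\mathbb EZ^4\le3\delta^2$. Let $f_z$ be $f$ shifted by $z$, and let $q=(1-\delta)f+\delta/2$ on $[-1,1]$.

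Since $\sqrt f$ is Lipschitz, $(f_z-f)^2=O(z^2f+z^4)$. Also $(f-q)^2=O(\delta^2)$ and $q\ge\max\{f,\delta\}/2$. Hence

$$\mathrm{KL}(f_z\,\|\,q)\le\int\frac{(f_z-q)^2}{q}=O\left(z^2+\frac{z^4}{\delta}+\delta\right).$$

For an absolute constant $C$, the mutual information therefore satisfies

$$I(h;\xi+Z)\le\mathbb E\,\mathrm{KL}(f_Z\,\|\,q)\le Cr^2/d. \tag{1}$$

Now we define the adversary. It draws a block $J$ and a vector $\theta\in\{-1,1\}^d$ independently and uniformly. Let $\mathcal H_t$ consist of the decisions and observed costs of the first $t$ rounds, and let $\nu_t$ be the law of $\theta$ given $(J,\mathcal H_{t-1})$. The adversary can compute $\nu_t$ by Bayes' rule.

Let $\kappa_t$ be the divergence of $\nu_t$ from the uniform law. By Marton's inequality [16], the two laws have a coupling with expected Hamming distance at most $\sqrt{d\kappa_t/2}$. The adversary draws $h_{t,J}$ from such a coupling, conditionally on $\theta$. For $j\ne J$ it draws $h_{t,j}$ uniformly and afresh.

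Given $(J,\mathcal H_{t-1})$, the vectors $h_{t,1},\dots,h_{t,k}$ are independent and uniform, and $c_t$ is independent of $x_t$. Thus the expected cost of the algorithm is zero. By induction $\mathcal H_T$ is independent of $J$, so each decision lies in block $J$ with probability $1/k$.

Given $J$, an observation outside block $J$ says nothing about $\theta$. An observation inside it depends on $\theta$ only through $h_{t,J}$. The chain rule and (1) give

$$\mathbb E\kappa_t=I(\theta;\mathcal H_{t-1}\mid J)\le \frac{Cr^2T}{kd}.$$

Choose $r=\min\{1/2,\ d\sqrt{k/(8CT)}\}$. Then $h_{t,J}$ and $\theta$ differ in at most $d/4$ coordinates in expectation. The decision $x(J,-\theta/\sqrt d)$ therefore has expected cost at most $-r/2$ in every round. The expected regret to it is at least $rT/2$, and this remains true for some fixed value of $(J,\theta)$. ∎

## 3 An Upper Bound against an Oblivious Adversary

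**Theorem 2.** *On $S_{k,d}$, for all $k,d,T\ge1$,*

$$R^{\rm obl}_T=\tilde O\left(d\sqrt T+\min\left\{n^{1/3}T^{2/3},\ d^{3/4}\sqrt{kT}\right\}\right).$$

Together with Theorem 1 this gives the separation.

**Corollary 1.** *Let $k=\lceil\sqrt d\,\rceil$ and $T\ge kd^2=\Theta(n^{5/3})$. Then on $S_{k,d}$*

$$R_T^{\rm obl}=\tilde O(n^{2/3}\sqrt T)\qquad\text{and}\qquad R_T^{\rm ad}=\Omega(n^{5/6}\sqrt T).$$

For the proof we fix the cost sequence. The *value* of block $j$ is

$$V_j(t)=\min_{\|u\|\le1}c_{1:t}\cdot x(j,u).$$

We write $V^*(t)=\min_jV_j(t)$ and $\delta_j(t)=V_j(t)-V^*(t)$.

Let $L=\lceil C_0\ln(2nT)\rceil$, where $C_0$ is a sufficiently large absolute constant. *With high probability* means except with probability $O((2nT)^{-10})$. Let $N\subset S_{k,d}$ consist of a $1/T$-net of every block, with $\ln|N|\le dL/2$. Moving a decision to its nearest net point changes its cumulative cost by at most one.

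### 3.1 Following the Perturbed Leaders

Suppose first that approximate values are supplied for free. Learning a good vector inside one block costs about $d\sqrt T$, so we cannot afford to do it in every block. The next lemma shows that we need to pay this price essentially once.

**Lemma 1.** *Let $\lambda\ge d\sqrt T$. There is a bandit algorithm that is told numbers $\hat V_j(t)$ before round $t+1$ and has the following property. Suppose that a horizon $\tau\le T$, the costs, and these numbers are fixed in advance, with*

$$|\hat V_j(t)-V_j(t)|\le\lambda+\sqrt{\lambda\,\delta_j(t)}\qquad\text{for all } j \text{ and } 0\le t<\tau. \tag{2}$$

*Then its expected regret after $\tau$ rounds is $\tilde O(\lambda)$. The algorithm need not know $\tau$.*

*Proof.* Put $\mu=C_1L\lambda$ for a large absolute constant $C_1$. We may assume $\mu\le T$, since otherwise the claim is trivial. Draw independent exponential perturbations $U_1,\dots,U_k$ of mean $\mu$, once for the whole run. Define the estimated deficit

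$$\hat D_j(t)=\hat V_j(t)-U_j-\min_i\big(\hat V_i(t)-U_i\big).$$

Every block has two flags. They are initially down and are updated at times $t=0,1,\dots$ as follows.

- The *outer* flag is raised when $\hat D_j\le2\mu$ and lowered when $\hat D_j\ge3\mu$.
- The *inner* flag is raised when $\hat D_j\le\mu$ and lowered when $\hat D_j\ge2\mu$.

A block is *active* while its outer flag is up. The active blocks resemble the lead pack of Devroye et al. [17].

Whenever any flag changes, we start a new *segment* and run a fresh copy of the algorithm of [7] on the net points of the active blocks. On $m$ points in dimension $n'$, that algorithm with the doubling trick has expected regret $O(\sqrt{n'l\ln m})$ after any number $l$ of rounds with fixed costs.

*Few blocks are active.* Fix $t$. Condition on the set of the $L$ blocks with smallest $\hat V_j(t)-U_j$, and on the perturbations of all other blocks. The amounts by which these $L$ blocks beat the next one are independent. By memorylessness, each stochastically dominates an exponential variable of mean $\mu$.

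So more than $L$ blocks have $\hat D_j(t)<3\mu$ with probability at most $(1-e^{-3})^L$. With high probability, at most $L$ blocks are active at each time and $\max_jU_j\le L\mu$. Call this event $\mathcal G$.

*Segments are accounted for by inner flags.* Let $n_{\rm in}$ and $n_{\rm out}$ count the raisings of the two kinds of flag before time $\tau$. If $U_j$ is increased by $\mu$, the inner flag of $j$ behaves exactly as its outer flag did before. Conditionally on $U_j\ge\mu$, an event of probability $1/e$, the variable $U_j$ is distributed as $\mu+U_j$. Hence $\mathbb En_{\rm out}\le e\,\mathbb En_{\rm in}$, and the number $S$ of segments satisfies

$$\mathbb ES\le1+2\mathbb En_{\rm in}+2\mathbb En_{\rm out}\le1+8\,\mathbb En_{\rm in}. \tag{3}$$

*Inner flags bring a gain.* Work on $\mathcal G$. Let $\Phi(t)=\min_j(V_j(t)-U_j)$ and $D_j=V_j-U_j-\Phi$. Since $\delta_j\le D_j+L\mu$, the error in (2) is at most $(\mu+D_j)/100$ when $C_1$ is large. Consequently

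$$|\hat D_j-D_j|\le(2\mu+D_j)/100.$$

In particular, $\hat D_j\ge2\mu$ implies $D_j\ge1.9\mu$, and $\hat D_j\le\mu$ implies $D_j\le1.1\mu$. Also, $D_j$ changes by at most two in a round.

Consider a segment consisting of rounds $a+1,\dots,b$. The best decision of block $j$ for this segment costs at most $V_j(b)-V_j(a)$. Given the perturbations, the expected cost of the segment is therefore at most

$$\Phi(b)-\Phi(a)-\max_{j\text{ active}}\big(D_j(a)-D_j(b)\big)+O(dL\sqrt{b-a}). \tag{4}$$

A block with $D_j(b)=0$ has $D_j(b-1)\le2$ and is active in the segment. So the maximum in (4) is nonnegative. It is thus at least $\frac1L\sum_{j\text{ active}}(D_j(a)-D_j(b))_+$.

Suppose that the inner flag of $j$ is raised at time $t$. Let $t'\le t$ be the last time at which its outer flag was raised or its inner flag lowered. The case $t'=0$ occurs for at most $L$ raisings. In every other case,

$$D_j(t')-D_j(t)\ge1.9\mu-2-1.1\mu\ge\mu/2.$$

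Both times are segment boundaries, and $j$ is active between them. Different raisings of the same flag give disjoint intervals. The maxima in (4) therefore sum to at least $\mu(n_{\rm in}-L)/(2L)$.

Finally, $\Phi(\tau)-\Phi(0)\le V^*(\tau)+L\mu$. Summing (4), the conditional expected regret on $\mathcal G$ is at most

$$L\mu-\frac{\mu(n_{\rm in}-L)}{2L}+O(dL\sqrt{ST})\le 2L\mu+\frac{\mu(S-8n_{\rm in})}{16L}+O\left(\frac{d^2L^3T}{\mu}\right).$$

By (3), the right-hand side has expectation $\tilde O(\lambda)$. The complement of $\mathcal G$ changes the bound by $O(1)$, since the regret is at most $2T$ and $n_{\rm in}\le kT$. ∎

### 3.2 An Estimate for the Value of a Block

We obtain the values from sampling steps of total probability $\Gamma\le1/2$. Let $\mathcal M$ be the set of the numbers $1,4,16,\dots$ that do not exceed $d$. Put

$$\gamma=\frac{\Gamma}{|\mathcal M|+2},\qquad\sigma=\sqrt{nT/\gamma},\qquad\Delta=\sigma\sqrt{dL},\qquad\eta=\Delta/\sigma^2 .$$

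Thus $\eta\sigma^2=dL/\eta=\Delta$.

In round $t$ the sampling steps are based on a distribution $p_t$ with mean $\bar p_t$ and second moment matrix $\Sigma_t$. Let $P_{t,j}$ be the probability of block $j$ under $p_t$, and let $\bar u_{t,j}$ be the mean of $u$ given that block. Table 2 describes one *epoch* of the algorithm. Time, values, and all sums are counted from the start of the epoch.

**Table 2.** One epoch of the algorithm.

> Draw independent uniform vectors $z_1,\dots,z_d\in\{\pm1/\sqrt d\}^d$ and start the algorithm of Lemma 1. In round $t$, choose one of the following steps at random, independently of the past.
>
> 1. **Steering step**, with probability $\gamma$. Draw $x_t$ from $p_t$.
> 2. **Full probe**, with probability $\gamma$. Draw $x_t$ from $p_t$.
> 3. **Probe of size $m$**, with probability $\gamma$ for each $m\in\mathcal M$. Draw block $j$ with probability $P_{t,j}$. With probability $\|\bar u_{t,j}\|$, play $x(j,\bar u_{t,j}/\|\bar u_{t,j}\|)$. Otherwise play $x(j,\pm z_i)$, with a uniform sign and a uniform $i\le m$.
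> 4. **Exploitation step**, with probability $1-\Gamma$. Play the decision of the algorithm of Lemma 1.
>
> The algorithm of Lemma 1 receives cost zero in steps 1–3. After the round it is told the numbers $(1-\Gamma)\hat V_j(t)$, with $\hat V_j(t)$ from Lemma 3.

Every kind of sampling step has mean decision $\bar p_t$. Only steering steps influence later distributions, which keeps the errors of the probes from affecting what is measured. The variance of the estimates is governed by

$$w_t(x)=x^\top\Sigma_t^{-1}x/\gamma,\qquad W_t(x)=\sum_{r\le t}w_r(x).$$

Let $\pi$ be uniform on the decisions $x(j,\pm e_i)$. Its second moment matrix satisfies $x^\top\Sigma_\pi^{-1}x\le n$ on $S_{k,d}$. The *unsteered* version of the algorithm uses $p_t=\pi$ and has one epoch.

The *steered* version is defined when $\Delta\le T/8$. It uses exponential weights with a variance bonus, as in [8, 9]. Let $\hat c_t=\Sigma_t^{-1}x_t(c_t\cdot x_t)/\gamma$ on steering steps and $\hat c_t=0$ otherwise. With $\beta=4\Delta/T$, set

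$$q_t(x)\propto\exp\big(-\eta\,\hat c_{1:t-1}\cdot x+2\eta^2W_{t-1}(x)\big)\quad(x\in N),\qquad p_t=(1-\beta)q_t+\beta\pi .$$

Let $\bar q_t$ be the mean of $q_t$ and let $\hat R_t(x)=\sum_{r\le t}\hat c_r\cdot(\bar q_r-x)$. For a parameter $H\ge75$, the epoch is *stopped* after round $t$ if

$$\hat R_t(x)+\eta W_t(x)\le-H\Delta\qquad\text{for all }x\in N. \tag{5}$$

A fresh epoch then begins. Restarting after negative regret is a device from bandit convex optimization [18].

Write $R_t^*=\sum_{r\le t}c_r\cdot\bar p_r-V^*(t)$ for the regret of the sampling distributions, and $\mathrm{gap}_t(x)=c_{1:t}\cdot x-V^*(t)$.

**Lemma 2.** *In the steered version, $w_t(x)\le\sigma$ on $S_{k,d}$. With high probability, the following holds for every round $t$ of the epoch. We have $R^*_t\le30\Delta$. If the epoch is stopped at $t$, then $R_t^*\le(13-H)\Delta$. Otherwise*

$$W_t(x)=O\left(H\sigma^2+\sigma\,\mathrm{gap}_t(x)/\sqrt d\right)\qquad\text{for all }x\in S_{k,d}. \tag{6}$$

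In the unsteered version $w_t(x)\le\sigma^2/T$. So if $\sigma\le T$, the bound $w_t\le\sigma$ and (6) hold there too, with $H=1$.

**Lemma 3.** *Consider the steered version, or the unsteered version with $\sigma\le T$ and $H=1$. Numbers $\hat V_j(t)$ can be computed from the sampling steps up to round $t$ with the following property. With high probability, for all $j$ and all $t$ before the epoch is stopped,*

$$|\hat V_j(t)-V_j(t)|=\tilde O\left(\sigma\sqrt H+\sqrt{\sigma\,\delta_j(t)}\right).$$

*The hidden factor does not depend on $H$.*

These lemmas are proved in Appendices A and B. A plug-in estimate of the value would have error of order $\sigma\sqrt d$. The probes remove the factor $\sqrt d$.

### 3.3 The Total Regret

*Proof of Theorem 2.* Condition on the history before an epoch, and let $\tau$ be the length of the epoch. By optional stopping, the expected cost of its sampling steps is $\Gamma\,\mathbb E(V^*(\tau)+R^*_\tau)$.

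The algorithm of Lemma 1 faces the costs $c''_t$ that equal $c_t$ on exploitation steps and zero otherwise. By Hoeffding's inequality in each coordinate, with high probability

$$|c''_{1:t}\cdot x-(1-\Gamma)c_{1:t}\cdot x|=O(\sqrt{dTL})$$

for all $t$ and all decisions $x$. Hence, by Lemma 3, the numbers that it receives satisfy (2) for the sequence $c''$, with some $\lambda=\tilde O(\sigma\sqrt H+d\sqrt T)$.

Condition on the types of all steps, the vectors $z_i$, and the sampled decisions. Since the adversary is oblivious, this fixes $c''$, the estimates, and $\tau$, and reveals none of the randomness used in Lemma 1. That lemma bounds the expected exploitation cost by $(1-\Gamma)\mathbb EV^*(\tau)+\tilde O(\lambda)$. The expected regret of the epoch to its own best decision is therefore at most

$$\Gamma\,\mathbb ER^*_\tau+\tilde O(\sigma\sqrt H+d\sqrt T). \tag{7}$$

In the unsteered version $R_T^*\le2T$, so

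$$R^{\rm obl}_T=\tilde O(\Gamma T+\sigma+d\sqrt T). \tag{8}$$

This also holds, trivially, when $\sigma>T$. The choice $\Gamma=\frac12\min\{1,(n/T)^{1/3}\}$ gives $\tilde O(n^{1/3}T^{2/3}+d\sqrt T)$ for $T\ge n$. For $T<n$ that bound is trivial.

For the other bound take $\Gamma=\frac12\max\{d^{-1/2},1/k\}$. Then

$$\sigma+d\sqrt T=O(\Gamma\Delta),\qquad\Gamma\Delta=\tilde O(d\sqrt T+d^{3/4}\sqrt{kT}).$$

It suffices to prove a regret of $\tilde O(\Gamma\Delta)$. If $\Delta>T/8$, this follows from (8). Otherwise use the steered version.

Call an epoch *profitable* if it is stopped by (5) and the event of Lemma 2 holds. By (7) and Lemma 2, its expected regret is at most

$$\Lambda-H\Gamma\Delta\,\Pr(\text{profitable}),\qquad\text{where }\Lambda=\tilde O(\sqrt H\,\Gamma\Delta).$$

A polylogarithmic $H$ makes $\Lambda\le H\Gamma\Delta$. The expected regret of the epoch is then at most $\Lambda\Pr(\text{not profitable})$.

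An unprofitable epoch is either the last one or one in which Lemma 2 fails. There are at most $T$ epochs, so the expected number of unprofitable ones is $O(1)$. The total regret is at most the sum of the regrets of the epochs, and its expectation is $O(\Lambda)=\tilde O(\Gamma\Delta)$. ∎

## 4 The General Case

We now ask how large the gap can be on other decision sets. Define the *learning time* $T_{\rm obl}(\epsilon)$ as the least $T\ge1$ with $R_T^{\rm obl}\le\epsilon T$, and define $T_{\rm ad}(\epsilon)$ in the same way.

We assume that some vector $o$ satisfies $o\cdot x=1$ for all $x\in S_D$. In other words, the adversary can add a common offset to all costs. This holds for experts, for source-to-destination routes in an acyclic network, and for $S_{k,d}$.

**Theorem 3.** *There are absolute constants $\epsilon_0,C>0$ with the following property. If a compact set $S_D$ spans $\mathbb R^n$ and lies in a hyperplane missing the origin, then for $0<\epsilon\le\epsilon_0$*

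$$T_{\rm ad}(\epsilon)\le\frac{C\ln^{3/2}(2n)}{\epsilon^3}\;n\sqrt{T_{\rm obl}(\epsilon)}\qquad\text{and}\qquad T_{\rm ad}(\epsilon)\le\frac{C\ln^{2}(2n)}{\epsilon^3}\;\sqrt n\;T_{\rm obl}(\epsilon).$$

*For fixed $\epsilon$, the first bound is tight up to logarithmic factors on every $S_{k,d}$ with $k\le d$, and the second on $S_{d,d}$.*

Both learning times are invariant under linear changes of coordinates. By the Kiefer–Wolfowitz theorem [19], we may assume that $\|x\|\le1$ on $S_D$ and that some finitely supported distribution $\pi$ on unit vectors of $S_D$ has second moment matrix $I/n$. For a standard Gaussian vector $g$, put

$$\omega=\mathbb E\max_{x\in S_D}|g\cdot x|.$$

Then $1/2\le\omega\le\sqrt n$. We compare both learning times with $\omega$.

**Lemma 4.** *For $0<\epsilon\le1$, we have $T_{\rm ad}(\epsilon)=O(n\omega^2\ln(2n)/\epsilon^3)$.*

*Proof.* We use bandit FPL with sampling steps, as in [1, 5], and a random playout perturbation, as in [20]. Let $\gamma=\epsilon/4$ and $a=n/\gamma$. For $X$ drawn from $\pi$, let $Z$ equal $aX$ or $-aX$ with probability $\gamma$ each, and zero otherwise.

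With probability $\gamma$, draw $x_t$ from $\pi$ and set $\hat c_t=a(c_t\cdot x_t)x_t$. Otherwise set $\hat c_t=0$ and play $M(\hat c_{1:t-1}+r_t)$, where $r_t$ is a sum of $T-t$ fresh copies of $Z$. The estimate $\hat c_t$ is unbiased given the past and $c_t$.

Let $h(\theta)=\max_{x\in S_D}(-\theta\cdot x)$ and $\Phi_t(\theta)=\mathbb Eh(\theta+r_t)$. Let $\bar x_t$ be the conditional mean of the perturbed leader. At $\theta=\hat c_{1:t-1}$, the function

$$F(z)=\Phi_t(\theta+z)-\Phi_t(\theta)+\bar x_t\cdot z$$

is convex and nonnegative, and it vanishes at zero. As $|c_t\cdot x_t|\le1$, conditionally on the past and $c_t$ we have

$$\mathbb EF(\hat c_t)\le\gamma\,\mathbb E\big(F(aX)+F(-aX)\big)=\Phi_{t-1}(\theta)-\Phi_t(\theta).$$

Summing over $t$ gives

$$\mathbb E\sum_tc_t\cdot\bar x_t\le\Phi_0(0)-\mathbb Eh(\hat c_{1:T}). \tag{9}$$

Next let $\hat c_t'$ be a conditionally independent copy of $\hat c_t$. For every $\theta$, convexity gives

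$$\mathbb E\Phi_t\left(\theta+\frac{c_t-\hat c_t}2\right)\le\mathbb E\Phi_t\left(\theta+\frac{\hat c_t'-\hat c_t}2\right)\le\mathbb E\,\frac{\Phi_t(\theta+\hat c_t)+\Phi_t(\theta-\hat c_t)}2\le\Phi_{t-1}(\theta).$$

Iterating, $\mathbb Eh(c_{1:T}-\hat c_{1:T})\le2\Phi_0(0)$. Since $h$ is subadditive, this and (9) bound the expected regret by $2\gamma T+3\Phi_0(0)$.

To bound $\Phi_0(0)$, condition on the vectors $X_i$ in the nonzero terms of $r_0$. Replacing their signs by standard Gaussians loses at most a constant factor. The resulting Gaussian vector has covariance $a^2\sum_iX_iX_i^\top$.

By the matrix Chernoff bound [21], the largest eigenvalue of $\sum_iX_iX_i^\top$ has expectation $O(\gamma T/n+\ln(2n))$. Hence

$$\Phi_0(0)=O\left(a\,\omega\sqrt{\gamma T/n+\ln(2n)}\right).$$

This is at most $\epsilon T/6$ when $T$ is a sufficiently large multiple of $n\omega^2\ln(2n)/\epsilon^3$. ∎

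**Lemma 5.** *For an absolute constant $\epsilon_0>0$, we have $T_{\rm obl}(\epsilon_0)=\Omega(\max\{n,\omega^4\}/\ln(2n))$.*

*Proof.* Consider costs $c_t=\theta+\xi_to$, with a random $\theta$ and independent $\xi_t\sim\mathcal N(0,\nu^2)$. Let $A$ be a large absolute constant. Choose $\nu^{-2}=\Theta(\ln(2n))$ so that, for $T\le n^2$, all $|\xi_t|\le1/2$ except with probability $1/A$.

These costs need not lie in $S_C$. We extend the algorithm arbitrarily to observations outside $[-1,1]$ and bound its regret on these costs. The actual adversary replaces the whole sequence by zeros unless $\max_x|\theta\cdot x|\le1/2$ and all $|\xi_t|\le1/2$. The offsets cancel in the regret, which is at most $2T\max_x|\theta\cdot x|$.

*The bound in $n$.* We may assume $n\ge16$. Let $T\le n\nu^2/4$ and $\theta=-X/2$, with $X$ drawn from $\pi$. The regret is $\frac T2(1-Y)$, where $Y=\frac1T\sum_tX\cdot x_t\in[-1,1]$.

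If the observations were just $\xi_t$, we would have $\mathbb E(X\cdot x_t)^2\le1/n$ and $\mathbb EY\le1/4$. The divergence of that joint law of $X$ and the transcript from the true one is at most $T/(8n\nu^2)$. By Pinsker's inequality, their total variation distance is at most $1/8$. Under the true law, therefore, $\mathbb EY\le1/2$. After the replacement, the expected regret is at least $T/4-T/A$.

*The bound in $\omega$.* We may assume $\omega\ge2$. Let $T\le\omega^4\nu^2$ and $\theta=g/(A\omega)$. By symmetry,

$$\mathbb E\max_x(-g\cdot x)\ge(\omega-1)/2\ge\omega/4.$$

The posterior of $g$ is Gaussian with covariance at most $I$, and each observation lowers the trace of this covariance by at most $(A\omega\nu)^{-2}$. The posterior mean thus has expected squared norm at most $T(A\omega\nu)^{-2}$. It follows that $\mathbb E(-g\cdot x_t)\le\omega/A\le\omega/8$, and the expected regret is at least $T/(8A)$.

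The replacement happens with probability at most $3/A$. The Gaussian Poincaré inequality gives $\mathbb E\max_x|g\cdot x|^2\le\omega^2+1$. By Cauchy–Schwarz, the replacement removes only $O(TA^{-3/2})$ from the expected regret. ∎

*Proof of Theorem 3.* For $\epsilon\le\epsilon_0$, Lemma 5 shows that both $\omega^2$ and $\sqrt n$ are $O(\sqrt{T_{\rm obl}(\epsilon)\ln(2n)})$. Substituting in Lemma 4 gives the two inequalities.

Decrease $\epsilon_0$ below the constant of Theorem 1, and fix $\epsilon$. On $S_{k,d}$ with $k\le d$, Theorem 1 gives $T_{\rm ad}(\epsilon)\ge kd^2=\Theta(nd)$, while Theorem 2 gives $T_{\rm obl}(\epsilon)=\tilde O(d^2)$. This matches the first inequality. For $k=d$ the two times are $\Omega(n^{3/2})$ and $\tilde O(n)$, which matches the second. ∎

## 5 Conclusions and Discussion

Under bandit feedback, a guarantee against oblivious adversaries cannot in general be transferred to adaptive ones with a logarithmic loss, even if the algorithm is changed. On a union of balls, the two minimax regrets differ by a factor of at least $n^{1/6}$ at all long horizons, up to factors polylogarithmic in $nT$. For the learning time at a fixed small accuracy, the worst case is $\tilde\Theta(\sqrt n)$ among decision sets that allow a common offset.

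Three questions remain. First, Theorem 3 concerns fixed accuracy, and we have not determined the largest ratio $R_T^{\rm ad}/R_T^{\rm obl}$ at long horizons. Second, the algorithm of Theorem 2 keeps weights on nets of exponential size, and we have not shown that its bound is attainable in polynomial time. Third, we do not know whether a polynomial gap occurs for a natural set of zero-one decisions.

## A Proof of Lemma 2

We use the following form of Freedman's inequality [22]. Let $X_r$ be martingale differences with $|X_r|\le1/\alpha$ and conditional variances $\mathrm{Var}_r$. Except with probability $2e^{-l}$, for all $t$,

$$\Big|\sum_{r\le t}X_r\Big|\le\alpha\sum_{r\le t}\mathrm{Var}_r+\frac l\alpha . \tag{10}$$

*Proof.* Since $\Sigma_t\succeq\beta\Sigma_\pi$, both $w_t(x)$ and $|\hat c_t\cdot x|$ are at most $n/(\gamma\beta)=1/(4\eta)\le\sigma$ on $S_{k,d}$. Also $\eta\le1/8$.

The estimate $\hat c_t$ is unbiased, and the conditional second moment of $\hat c_t\cdot x$ is at most $w_t(x)$. Since $q_t\le2p_t$, the mean of $w_t$ under $q_t$ is at most $2n/\gamma$. These means sum to at most $2\sigma^2$.

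Let $R_t(x)=\sum_{r\le t}c_r\cdot(\bar p_r-x)$. Apply (10), with $\alpha=\eta$ and $l=dL$, to $(\hat c_r-c_r)\cdot x$ for each $x\in N$ and to $(\hat c_r-c_r)\cdot\bar q_r$. Replacing $\bar q_r$ by $\bar p_r$ changes the true total cost by at most $2\beta T=8\Delta$. So with high probability

$$|\hat R_t(x)-R_t(x)|\le\eta W_t(x)+12\Delta. \tag{11}$$

The distributions $q_t$ are exponential weights for the losses $\ell_r(x)=\hat c_r\cdot x-2\eta w_r(x)$, and $\eta|\ell_r|\le1$. The standard bound for exponential weights reads

$$\sum_{r\le t}\big(\mathbb E_{q_r}\ell_r-\ell_r(x)\big)\le\frac{\ln|N|}\eta+\eta\sum_{r\le t}\mathbb E_{q_r}\ell_r^2 .$$

Here $\ell_r(x)^2\le2(\hat c_r\cdot x)^2+w_r(x)$. The variables $\eta^2\,\mathbb E_{x\sim q_r}(\hat c_r\cdot x)^2$ lie in $[0,1]$, and their conditional means sum to at most $2dL$. By (10) with $\alpha=1$, their sum is at most $5dL$ with high probability. Substituting gives

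$$\hat R_t(x)+2\eta W_t(x)\le\tfrac12\Delta+4\Delta+10\Delta+2\Delta\le17\Delta. \tag{12}$$

By (11) and (12),

$$R_t(x)+\eta W_t(x)\le29\Delta\qquad\text{for all }x\in N. \tag{13}$$

Hence $R_t^*\le30\Delta$. If (5) holds, then (11) gives $R^*_t\le(13-H)\Delta$.

Suppose that (5) fails at $x_0\in N$. Then (12) gives $\eta W_t(x_0)\le(H+17)\Delta$, and (11) gives $R_t^*\ge R_t(x_0)\ge-(3H+46)\Delta$. As $R_t(x)=R_t^*-\mathrm{gap}_t(x)$, inequality (13) yields

$$\eta W_t(x)\le4H\Delta+\mathrm{gap}_t(x).$$

This proves (6) on $N$, because $\Delta/\eta=\sigma^2$ and $1/\eta\le\sigma/\sqrt d$.

For a general decision $x$, let $x'$ be the nearest net point in its block. Their gaps differ by at most one. Moreover $W_t(x)\le2W_t(x')+2W_t(x-x')$, and $W_t(x-x')\le\sigma/T$. This proves (6) everywhere. ∎

## B Proof of Lemma 3

We estimate a squared length by discarding the diagonal terms of a squared sum. In this appendix the constants in $O(\cdot)$ do not depend on $C_0$, so we may bound $O(L^2)$ by $L^3$.

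**Lemma 6.** *Let $y_1,\dots,y_t\in\mathbb R^m$ be independent, with $m\le d$ and $t\le T$. Suppose that $\|y_r\|\le s$, that $\sum_r\|\mathbb Ey_r\|^2\le s^2$, and that $\sum_r\mathbb E(u\cdot y_r)^2\le s^2$ for every unit vector $u$. Put*

$$Y=\sum_ry_r,\qquad Q=\|Y\|^2-\sum_r\|y_r\|^2,$$

*and write $\mathbb EY=\rho u^*$ with $\rho\ge0$ and $\|u^*\|=1$. Except with probability $O(dTe^{-L})$,*

$$|u^*\cdot Y-\rho|=O(Ls),\qquad\|Y-\mathbb EY\|=O(L\sqrt m\,s),\qquad|Q-(u^*\cdot Y)^2|=O(L^2\sqrt m\,s^2).$$

*Proof.* Let $a_r=\mathbb Ey_r$, $\xi_r=y_r-a_r$, and $E_r=\xi_1+\dots+\xi_r$. Let $C_r$ be the covariance matrix of $y_r$. By (10), $|u\cdot E_r|=O(Ls)$ for a fixed unit vector $u$ and all $r$, except with probability $2e^{-L}$.

Apply this to $u^*$, to the coordinate vectors, and to an eigenbasis of each $C_r$. We obtain the first two claims, and also

$$\|E_r\|=O(L\sqrt m\,s),\qquad E_{r-1}^\top C_rE_{r-1}=O(L^2s^2\operatorname{tr}C_r).$$

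Expanding the squares gives

$$Q-(u^*\cdot Y)^2=2\sum_r(E_{r-1}-a_r)\cdot\xi_r-\sum_r\|a_r\|^2-(u^*\cdot E_t)^2 .$$

The last two terms are $O(L^2s^2)$. Stop the martingale in the first term when one of the preceding bounds on $E_{r-1}$ fails. Its increments are then $O(L\sqrt m\,s^2)$. Since $\sum_r\operatorname{tr}C_r\le ms^2$, its total conditional variance is $O(L^2ms^4)$. Another application of (10) proves the third claim. ∎

*Proof of Lemma 3.* Condition on which rounds are steering steps and on the decisions made in them. This fixes all the $p_r$ and the end of the epoch. The sampling outcomes of the remaining rounds are independent.

Let $c'_r$ be zero on steering steps and $c_r/(1-\gamma)$ otherwise. By Hoeffding's inequality we may assume that

$$|(c'_{1:t}-c_{1:t})\cdot x|=O(\sqrt{dTL})=\tilde O(\sigma) \tag{14}$$

for all $t$ and all decisions $x$. We also assume (6).

Fix $j$ and $t$. The failure probabilities below allow a union bound over both. Let $(B,G)$ be the $j$th block of $c'_{1:t}$, and write $G=\rho u^*$ with $\rho\ge0$ and $\|u^*\|=1$. By (14), it suffices to estimate $B-\rho$. Put

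$$s^2=\sigma^2+\max_{\|u\|\le1}W_t(x(j,u)),\qquad s_0^2=H\sigma^2+\sigma\,\delta_j(t).$$

The algorithm knows $s$, and our goal is an error of $\tilde O(s_0)$. By (6) and (14),

$$W_t(x(j,-u^*))=\tilde O(s_0^2),\qquad s^2=\tilde O\left(s_0^2+\sigma\rho/\sqrt d\right). \tag{15}$$

For a unit vector $u$, write $[u]=\frac12(x(j,u)-x(j,-u))$. By convexity, $W_t([u])\le s^2$ and $w_r([u])\le\sigma$.

*Full probes.* Use the estimate $\Sigma_r^{-1}x_r(c_r\cdot x_r)/\gamma$ on full probes and zero otherwise. Its conditional mean is $c'_r$. Its product with a decision is bounded by $\sigma$, and its product with any vector $x$ has second moment at most $2w_r(x)$.

Let $(\hat B,\hat G)$ be the $j$th block of the sum of these estimates. Form $Q$ from the summands of $\hat G$ as in Lemma 6, which applies with $2s$ in place of $s$. Put $\rho_0=L^3\sqrt d\,s$. Lemma 6, (10), and (15) give

$$\|\hat G-G\|\le\rho_0,\qquad|Q-(u^*\cdot\hat G)^2|\le L^3\sqrt d\,s^2, \tag{16}$$

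$$|\hat B-B|=\tilde O(s),\qquad|\hat B-u^*\cdot\hat G-(B-\rho)|=\tilde O(s_0). \tag{17}$$

*Probes of size $m$.* Let $\kappa_r=P_{r,j}(1-\|\bar u_{r,j}\|)$. If round $r$ is a probe of size $m$ that takes its second option and plays $x(j,\pm z_i)$, set

$$y_r=\pm\frac{\sqrt{dm}}{\gamma\kappa_r}(c_r\cdot x_r)\,e_i\in\mathbb R^m,$$

with the same sign. Otherwise set $y_r=0$.

Let $\Pi$ be the matrix with rows $\sqrt{d/m}\,z_i$ for $i\le m$. Given the $z_i$, the sum of the $y_r$ has mean $\Pi G$. We also have $\|\mathbb Ey_r\|^2\le4d$ and $\|y_r\|\le d/(\gamma\kappa_r)$. In each unit direction, the second moment of $y_r$ is at most $2d/(\gamma\kappa_r)$.

To bound these quantities, let $C$ be the covariance of $u$ under $p_r$ given block $j$. The submatrix of $\Sigma_r^{-1}$ on the $u$-coordinates of that block is $(P_{r,j}C)^{-1}$. Furthermore,

$$\operatorname{tr}(P_{r,j}C)\le P_{r,j}(1-\|\bar u_{r,j}\|^2)\le2\kappa_r.$$

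The inverse therefore has trace at least $d^2/(2\kappa_r)$, so

$$\frac d{\gamma\kappa_r}\le\frac2d\sum_{i=1}^dw_r([e_i]).$$

Each such term is at most $2\sigma$, and their sum over $r$ is at most $2s^2$. Lemma 6 thus applies with $2s$. Denote its statistic by $Q_m$.

The vector $G$ is independent of $\Pi$. Bernstein's inequality for squares of subgaussian variables [23] gives $\big|\|\Pi G\|^2-\rho^2\big|=O(L\rho^2/\sqrt m)$, except with probability $2e^{-L}$. Combine this with Lemma 6 and the inequality $2\rho s\le\rho^2/\sqrt m+\sqrt m\,s^2$. The result is

$$|Q_m-\rho^2|\le L^3\left(\frac{\rho^2}{\sqrt m}+\sqrt m\,s^2\right)\qquad\text{for all }m\in\mathcal M. \tag{18}$$

*The estimate when $\|\hat G\|>4\rho_0$.* Set $\hat V_j(t)=\hat B-\sqrt{Q_+}$. By (16), we have $\rho\ge3\rho_0$ and $u^*\cdot\hat G\ge\rho/2$. Hence

$$\big|\sqrt{Q_+}-u^*\cdot\hat G\big|\le2L^3\sqrt d\,s^2/\rho .$$

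Note that $\sqrt d/\rho\le1/s$. If $s\le s_0$, the right-hand side is therefore $\tilde O(s_0)$. If $s>s_0$, then by (15) it is $\tilde O(s_0^2/s+\sigma)=\tilde O(s_0)$. The second bound of (17) finishes this case.

*The estimate when $\|\hat G\|\le4\rho_0$.* Now $\rho\le5\rho_0$. By (15), $s^2=\tilde O(s_0^2+\sigma s)$, so $s=\tilde O(s_0)$.

Let $\hat\rho$ be the least number in $[0,5\rho_0]$ that satisfies (18) in place of $\rho$, or zero if there is none. Set $\hat V_j(t)=\hat B-\hat\rho$. On our event such a number exists, since $\rho$ is one. By (17), it remains to show that $|\hat\rho-\rho|=\tilde O(s)$.

Let $\rho_1=\max\{\rho,\hat\rho\}$. The claim is clear if $\rho_1\le s$. Otherwise take the largest $m\in\mathcal M$ with $\sqrt m\le\rho_1/s$. Then $\sqrt m\ge\frac12\min\{\rho_1/s,\sqrt d\}$. Since $\rho_1\le5L^3\sqrt d\,s$, we obtain

$$|\hat\rho-\rho|\le\frac{|\hat\rho^2-\rho^2|}{\rho_1}\le2L^3\left(\frac{\rho_1}{\sqrt m}+\frac{\sqrt m\,s^2}{\rho_1}\right)=\tilde O(s).$$

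This completes the proof. ∎
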